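# Computing the largest $p$-Laplacian eigenpair of signed graphs with arbitrary signature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ge and Qin gave an iteration that encloses the largest $p$-Laplacian eigenvalue of a connected signed graph between monotone convergent bounds, provided that every edge is negative. We remove the condition on the signs. For every $p>1$ and every signed graph with nonnegative potential, we construct monotone bounds that converge to the largest eigenvalue, and functions that approach the set of its eigenfunctions. For fixed rational $p$ and fixed $k$, step $k$ takes polynomial time, and the ratio of the two bounds is at least $\alpha_p-O(1/k)$, uniformly in the graph. The constant $\alpha_p$ is the worst-case ratio of a semidefinite relaxation. It exceeds $0.84$ for $p\le2$, is always at least $1/2$, equals $1$ only for $p=2$, and tends to $1/2$ as $p\to\infty$. On graphs that exclude a given signed minor, the ratio is $1-O(1/k)$. Assuming $\mathrm P\ne\mathrm{NP}$ and the Unique Games Conjecture, no polynomial-time algorithm finds, on all signed graphs, a function whose Rayleigh quotient beats the ratio $\alpha_p$ by a constant.

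## 1. Introduction

The graph $p$-Laplacian, studied by Amghibech [2], is the nonlinear operator associated with the energy $\sum w_{ij}|f_i-f_j|^p$. On a signed graph, the difference is replaced by a sum along each negative edge. Colbrook [7] recently proved that the spectrum is finite for every $p>1$. We consider the computation of its largest element.

Ge and Qin [12, Theorem 4.4] solved this problem for connected graphs with signature $\sigma\equiv-1$. Their power iteration produces bounds $\underline\lambda_k\le\lambda_{\max}\le\overline\lambda_k$ that improve at each step and converge, and its iterates converge to the positive eigenfunction. In this case $\lambda_{\max}^{1/p}$ is the $p\to p$ norm of a nonnegative matrix. Such norms can be approximated by Boyd's method [6, 5] and by the faster algorithms of Objois and Vladu [19] and Pirazzini and Spielman [21]. All these methods need nonnegativity. They therefore do not cover, for example, the ordinary $p$-Laplacian of a nonbipartite graph.

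For general matrices and $p\ne2$, Bhaskara and Vijayaraghavan [5] showed that the norm is NP-hard to approximate within any constant. Their basic reduction for $p>2$ uses only terms $|f_i\pm f_j|^p$, so it already rules out an approximation scheme for signed multigraphs in that range. For $p<2$ they pass to the transpose, which is no longer an incidence matrix. To our knowledge, the best achievable ratio for signed graphs had not been determined for any $p\ne2$.

In this paper we extend the theorem of Ge and Qin to every signature and add error bounds that do not depend on the size of the graph or on a spectral gap (Theorem 4.1). With the potential normalized to be nonnegative, the ratio $\underline\lambda_k/\overline\lambda_k$ is at least $\alpha_p-O(1/k)$ on all signed graphs. It is $1-O(1/k)$ on every proper minor-closed class of signed graphs, once an excluded minor is supplied. The signed graphs treated in [12] lie in one such class, and planar graphs with arbitrary signs form another.

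We also show that these guarantees are optimal for rational $p$. If $p\ne2$, approximating $\lambda_{\max}$ within some constant factor is NP-hard, even for $\sigma\equiv+1$ (Theorem 5.1). Under the Unique Games Conjecture [16], the exact threshold for finding an approximate eigenfunction is $\alpha_p$ (Theorem 5.2). A proof of that conjecture was announced in September 2026 [20]. We have not verified it, and we keep the conjecture as a hypothesis.

Our methods come from constraint satisfaction. The general rounding follows Raghavendra and Steurer [23], and the Unique Games reduction follows [17] and Raghavendra [22]. Those works give additive guarantees for variables in a fixed finite set. An eigenvalue is a quotient in unbounded variables, and its eigenfunction may live on a vanishing part of the graph, where an additive guarantee says nothing. We handle this by localizing on a logarithmic scale in the algorithm, and by repeatedly imposing Dirichlet conditions in the hardness proof. For excluded minors we combine Baker's idea [4] with structure theorems from [9, 10, 27]. The closest earlier uses are Tazari's approximation schemes on odd-minor-free graphs [27] and the analysis of the Sherali–Adams hierarchy in [24].

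Section 2 fixes notation. Section 3 introduces the relaxation and estimates $\alpha_p$. The algorithm is analyzed in Section 4, and its optimality is proved in Section 5. Section 6 contains remarks and questions.

## 2. Preliminaries

A signed graph $\Gamma=(G,\sigma)$ consists of a finite simple graph $G=(V,E,w,\mu,\kappa)$ on $n$ vertices and signs $\sigma_{ij}\in\{\pm1\}$ on its edges. The edge weights $w_{ij}$ and the vertex measure $\mu_i$ are positive, and $\kappa$ is a potential. With $\Phi_p(t)=\operatorname{sign}(t)|t|^{p-1}$, an eigenpair $(\lambda,f)$ is a solution, with $f\neq0$, of
$$\sum_{j\sim i}w_{ij}\Phi_p(f_i-\sigma_{ij}f_j)+\kappa_i\Phi_p(f_i)=\lambda\mu_i\Phi_p(f_i),\qquad i\in V.$$
Put
$$Q(f)=\sum_{ij\in E}w_{ij}|f_i-\sigma_{ij}f_j|^p+\sum_i\kappa_i|f_i|^p,\qquad N(f)=\sum_i\mu_i|f_i|^p,\qquad \mathcal R_p=Q/N.$$
Then $\lambda_{\max}=\lambda_{\max}(\Gamma)$ is the maximum of $\mathcal R_p$, and the maximizers are its eigenfunctions. Adding a multiple of $\mu$ to $\kappa$ only shifts the spectrum. **We assume $\kappa\ge0$ throughout**, and all ratios refer to this normalization.

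Let $d_i=\kappa_i+\sum_{j\sim i}w_{ij}$ and $D=\max_id_i/\mu_i$. Indicators of vertices and convexity give
$$D\le\lambda_{\max}\le2^{p-1}D.\tag{2.1}$$
With $\phi_{ij}(a,b)=|a-\sigma_{ij}b|^p-|a|^p-|b|^p$, which vanishes when $ab=0$, we have
$$Q(f)=\sum_id_i|f_i|^p+\sum_{ij\in E}w_{ij}\phi_{ij}(f_i,f_j).\tag{2.2}$$

For $W\subseteq V$, the *Dirichlet restriction* $\Gamma_W$ is the induced signed graph on $W$ with the weight of each edge leaving $W$ added to the potential of its end in $W$. Its Rayleigh quotient is that of $\Gamma$ on functions supported in $W$.

*Switching* at a vertex reverses the signs of its edges. A *minor* is obtained by deleting vertices and edges, switching, and contracting negative edges. This is the usual minor relation for $(G,-\sigma)$, and it ignores $w,\mu,\kappa$. Let $K_t^+$ be the complete graph with $\sigma\equiv+1$. For graphs with $\sigma\equiv+1$, a $K_t^+$ minor is the same as an odd $K_t$ minor. Graphs with $\sigma\equiv-1$ have no $K_3^+$ minor.

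Every signed graph is a minor of some $K_t^+$: a negative edge arises from a path of two positive edges by switching at its middle vertex and contracting one edge. Hence every proper minor-closed class excludes some $K_t^+$.

In statements about running time, $p$ is a fixed rational number and the input is rational.

## 3. A semidefinite relaxation of the eigenproblem

We first reduce to functions with finitely many values. For an integer $k\ge1$, let
$$q=(1+1/k)^{1/p},\qquad\Sigma_k=\{0\}\cup\{\pm q^l:0\le l<k^2\},\qquad c_p=1+p^22^{p-1}.$$

**Lemma 3.1.** *From any $f\ne0$ one can compute a nonzero $g\in\Sigma_k^V$ with $\operatorname{supp}g\subseteq\operatorname{supp}f$ and $\mathcal R_p(g)\ge\mathcal R_p(f)-c_p\lambda_{\max}/k$.*

*Proof.* We have $1/(2pk)\le\ln q\le1/(pk)$. Round each nonzero $|f_i|$ down to a power $q^{n_i}$, keeping the sign, and call the result $h$. Then $|f_i-h_i|\le|f_i|/(pk)$. Since $Q^{1/p}$ is a seminorm,
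$$Q(h)^{1/p}\ge Q(f)^{1/p}-\frac{(\lambda_{\max}N(f))^{1/p}}{pk}.$$
By convexity, $Q(h)\ge Q(f)-\lambda_{\max}N(f)/k$. As $N(h)\le N(f)$, we get $\mathcal R_p(h)\ge\mathcal R_p(f)-\lambda_{\max}/k$.

Divide $\mathbb Z$ into intervals $I$ of $k^2$ consecutive integers, with a uniformly random offset. Let $h^I$ equal $h$ where $n_i\in I$, and zero elsewhere. By (2.2), $Q(h)-\sum_IQ(h^I)$ is the sum of $w_{ij}\phi_{ij}(h_i,h_j)$ over the edges whose ends lie in different intervals.

If $n_i-n_j=l\ge0$, the ends are separated with probability at most $l/k^2$, and $\phi_{ij}(h_i,h_j)\le p2^{p-1}q^{-l}|h_i|^p$. Also $lq^{-l}\le1/(e\ln q)\le pk$. The expected loss is thus at most $p^22^{p-1}DN(h)/k$.

Since $\sum_IN(h^I)=N(h)$, some nonzero $h^I$ has $\mathcal R_p(h^I)\ge\mathcal R_p(h)-p^22^{p-1}D/k$. Divide it by $q^{\min I}$ and use (2.1). ∎

**Definition 3.2.** Let $\Sigma\subset\mathbb R$ be finite, with $0\in\Sigma$, and put $\Sigma^*=\Sigma\setminus\{0\}$. A positive semidefinite matrix $X$ indexed by $V\times\Sigma^*$ is *admissible* if $X_{ia,ib}=0$ for $a\ne b$ and, for every ordered pair $i\sim j$,
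$$X_{ia,jb}\ge0,\qquad\sum_bX_{ia,jb}\le X_{ia,ia}.$$

An admissible matrix defines measures $\nu_i(a)=X_{ia,ia}$ on $\Sigma^*$. It also defines nonnegative measures $\nu_{ij}$ on $\Sigma^2\setminus\{(0,0)\}$ by
$$\nu_{ij}(a,b)=X_{ia,jb},\qquad\nu_{ij}(a,0)=X_{ia,ia}-\sum_bX_{ia,jb},$$
and symmetrically at $(0,b)$. Put $x_i=\int|a|^p\,d\nu_i$, $N(X)=\sum_i\mu_ix_i$, and
$$\begin{aligned}Q(X)&=\sum_{ij\in E}w_{ij}\int|a-\sigma_{ij}b|^p\,d\nu_{ij}+\sum_i\kappa_ix_i\\&=\sum_id_ix_i+\sum_{ij\in E}w_{ij}\sum_{a,b}\phi_{ij}(a,b)X_{ia,jb}.\end{aligned}\tag{3.1}$$
All terms in the first line are nonnegative, and $Q(X)\le2^{p-1}DN(X)$.

For a random function $f\in\Sigma^V$, the matrix $X_{ia,jb}=\Pr(f_i=a,f_j=b)$ is admissible, with $Q(X)=\mathbb EQ(f)$ and $N(X)=\mathbb EN(f)$.

**Definition 3.3.** The constant $\alpha_p\le1$ is the largest number such that
$$\alpha_pQ(X)\le\lambda_{\max}(\Gamma)N(X)\tag{3.2}$$
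for all signed graphs $\Gamma$, all $\Sigma$, and all admissible $X$.

**Proposition 3.4.**

1. *If $1<p\le2$, then $\alpha_p\ge2^{-(p-1)(2-p)}>0.84$.*
2. *If $p\ge2$, then $\alpha_p\ge\max\{2^{2-p},1/2\}$.*
3. *As $p\to\infty$, $\alpha_p\le\frac12+O\big((\ln p)^2/p\big)$.*

*Proof.* For the lower bounds, let $N(X)=1$, and let $\lambda^{(2)}$ be the largest eigenvalue of $\Gamma$ for exponent $2$. Write $a^{[z]}=\operatorname{sign}(a)|a|^{pz}$. On the disjoint union of the measure spaces $w_{ij}\nu_{ij}$ and $\kappa_i\nu_i$, define $H_z$ to be $a^{[z]}-\sigma_{ij}b^{[z]}$ and $a^{[z]}$, respectively. Then $Q(X)=\|H_{1/p}\|_p^p$.

If $\operatorname{Re}z=1$, then $\|H_z\|_1\le D$. If $\operatorname{Re}z=1/2$, take Gram vectors $v_{ia}$ for $X$ and put $u_i=\sum_aa^{[z]}v_{ia}$. Then $\|u_i\|^2=x_i$, and
$$\|H_z\|_2^2=\sum_{ij\in E}w_{ij}\|u_i-\sigma_{ij}u_j\|^2+\sum_i\kappa_i\|u_i\|^2\le\lambda^{(2)}.$$
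We also use the following standard inequality, as in the comparison of exponents in [11]:
$$|s-t|^r\le2^{r-1}\big|\operatorname{sign}(s)|s|^r-\operatorname{sign}(t)|t|^r\big|\qquad(r\ge1).\tag{3.3}$$

(1) Complex interpolation between the two lines gives $Q(X)\le D^{2-p}(\lambda^{(2)})^{p-1}$. Applying (3.3) with $r=2/p$ to an eigenfunction for $\lambda^{(2)}$ gives $\lambda^{(2)}\le2^{2-p}\lambda_{\max}$. Now use $D\le\lambda_{\max}$.

(2) By (3.3) with $r=p/2$, we have $Q(X)\le2^{p-2}\|H_{1/2}\|_2^2\le2^{p-2}\lambda^{(2)}$. The map $f\mapsto((f_i-\sigma_{ij}f_j)_{ij},(f_i)_i)$, from $\ell^r(\mu)$ to $\ell^r(w,\kappa)$, has norm $D\le\lambda_{\max}$ for $r=1$ and norm $\lambda_{\max}^{1/p}$ for $r=p$. The Riesz–Thorin theorem gives $\lambda^{(2)}\le\lambda_{\max}$, so $\alpha_p\ge2^{2-p}$.

Next take $f_i=\pm x_i^{1/p}$ with independent uniform signs. Then $N(f)=1$, and Minkowski's inequality gives $\mathbb EQ(f)\ge Q(X)/2$.

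(3) Let $p$ be large, and put $\theta=4(\ln p)/p$, $m=\lceil2p^3\rceil$ and $T=(1+\theta)^{p-1}$. Take the complete bipartite graph between the vertices $i\in\{1,\dots,m\}$ and $y\in\{\pm1\}^m$. Choose the signs, weights and measure so that
$$Q(f)=\mathbb E_{i,y}|f_y+y_if_i|^p,\qquad N(f)=\theta^{1-p}\,\mathbb E_i|f_i|^p+\mathbb E_y|f_y|^p.$$

Given $f$, let $s_i,s_y\in\{\pm1\}$ be its signs. The edges with $y_is_is_y=-1$ contribute at most $N(f)$. On the other edges we use
$$(|f_i|+|f_y|)^p\le(1+t)^{p-1}(t^{1-p}|f_i|^p+|f_y|^p)\qquad(t>0).$$
Call $y$ exceptional if $|\mathbb E_iy_is_i|>1/p$. By Hoeffding's inequality, this has probability at most $2e^{-p}\le2^{1-p}$. With $t=\theta/2$, the exceptional vertices contribute at most $(1+\theta/2)^{p-1}N(f)$. With $t=2^{1/(p-1)}\theta$, the others contribute at most $\frac12(1+1/p)(1+t)^{p-1}N(f)$. Both $1/T$ and $(1+\theta/2)^{p-1}/T$ are $O(1/p)$. Therefore
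$$\lambda_{\max}\le\big(\tfrac12+O(\theta)\big)T.$$

Now put $\delta=1/m$, $t=\theta\delta^{1/(p-1)}$ and $\Sigma=\{0,\pm t,\pm1\}$. For orthonormal vectors $e_*,e_0,\dots,e_m$, let
$$v_{i,\pm t}=\tfrac12(e_0\pm e_i),\qquad v_{y,\pm1}=\tfrac12\Big(\delta e_0+\sqrt{\delta-\delta^2}\,e_*\pm\delta\sum_ly_le_l\Big),$$
and let the remaining vectors be zero. The two vectors at each vertex are orthogonal. Their squared norms are $1/2$ at $i$ and $\delta/2$ at $y$, and $\langle v_{i,st},v_{y,s'}\rangle=\delta(1+ss'y_i)/4$ for $s,s'=\pm1$.

Their Gram matrix is thus admissible, with $Q(X)\ge\delta(1+t)^p$ and $N(X)=\delta(1+t)$. Hence
$$Q(X)/N(X)\ge(1+t)^{p-1}\ge Te^{-(p-1)(\theta-t)}\ge Te^{-\theta\ln m}.$$
Since $\theta\ln m=O((\ln p)^2/p)$, the claim follows. ∎

The algorithm will identify vertices, so we need the following extension.

**Lemma 3.5.** *Inequality (3.2) also holds for signed graphs with parallel edges.*

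*Proof.* Let $w_{ij}^\pm$ be the total weights of the positive and negative edges between $i$ and $j$. Let $H$ be the tensor product of a Hadamard matrix of order $M/2$ with $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. It has zero row and column sums and norm $\sqrt{2M}$.

Form a simple signed graph $\Gamma'$ by replacing each $i$ with $M$ copies $(i,x)$ of measure $\mu_i/M$ and potential $\kappa_i/M$. For $i<j$, join $(i,x)$ to $(j,y)$ with sign $s=H_{xy}$ and weight $2w_{ij}^s/M^2$, if this weight is positive. Giving each copy the Gram vectors of $i$ turns $X$ into an admissible matrix for $\Gamma'$ with the same $Q$ and $N$.

For $f$ on $\Gamma'$ with values in $\Sigma_k$, the edge energy is
$$\sum_{i<j}\sum_{s=\pm1}w_{ij}^sM^{-2}\sum_{x,y}(1+sH_{xy})|f_{i,x}-sf_{j,y}|^p.$$
The part without $H$, together with the potential, is the mean energy in $\Gamma$ of the function obtained by choosing one random copy of each vertex. It is at most $\lambda_{\max}(\Gamma)N(f)$.

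In the part with $H$ we may subtract $|f_{i,x}|^p+|f_{j,y}|^p$, so only pairs of nonzero values contribute. Expanding in indicators of these values and using $\|H\|=\sqrt{2M}$ bounds this part by $C_{p,k}M^{-1/2}DN(f)$. By Lemma 3.1,
$$(1-c_p/k)\lambda_{\max}(\Gamma')\le\lambda_{\max}(\Gamma)+C_{p,k}M^{-1/2}D.$$
Apply (3.2) to $\Gamma'$, let $M\to\infty$, and then let $k\to\infty$. ∎

## 4. An algorithm based on the relaxation

Assume $E\ne\emptyset$, the other case being trivial. Multiplying $w,\mu,\kappa$ by a common factor, we may assume that every $\mu_i\ge1$.

A *level-$k$ family* consists of probability distributions $\nu_S$ on $\Sigma_k^S$, for $S\subseteq V$ with $|S|\le k$, that agree on intersections, as in [26]. We also require the matrix $X_{ia,jb}=\nu(f_i=a,f_j=b)$, with $a,b\ne0$, to be positive semidefinite. This matrix is then admissible. Consider the semidefinite program
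$$\text{maximize }Q(X)\text{ over level-}k\text{ families with }N(X)=1.\tag{4.1}$$

For fixed $k$, the program has polynomial size and rational constraints. A mixture of the uniform distribution on $\Sigma_k^V$ with the zero function is a strictly feasible point. The ellipsoid method [13] therefore finds, in polynomial time, a feasible family whose value $\Lambda_k$ is within $D/k$ of the optimum.

Put $c=c_p+1$ and $k_0=\lceil2c\rceil$. Let $\overline\lambda_{k_0-1}=2^{p-1}D$, and let $f^{(k_0-1)}$ be the indicator of a vertex with $d_i/\mu_i=D$. For $k\ge k_0$, choose $f^{(k)}$, normalized by $N(f^{(k)})=1$, to have the largest Rayleigh quotient among these candidates:

- the function $f^{(k-1)}$;
- the nonzero functions in $\Sigma_k^V$ supported on at most $k$ vertices;
- the output of Lemma 4.2 below, with $\varepsilon=1/k$;
- the output of Lemma 4.4 below, if an excluded minor $K_t^+$ is supplied.

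Define
$$\underline\lambda_k=\mathcal R_p(f^{(k)}),\qquad\overline\lambda_k=\min\Big\{\overline\lambda_{k-1},\frac{\Lambda_k}{1-c/k}\Big\}.\tag{4.2}$$

**Theorem 4.1.** *Let $p>1$, and let $\Gamma$ be a signed graph with arbitrary signature and $\kappa\ge0$. For every $k\ge k_0$:*

*(i) $\underline\lambda_k\le\underline\lambda_{k+1}$ and $\overline\lambda_{k+1}\le\overline\lambda_k$.*

*(ii) $\underline\lambda_k\le\lambda_{\max}\le\overline\lambda_k$.*

*(iii) Both bounds converge to $\lambda_{\max}$, and the distance from $f^{(k)}$ to the set of normalized eigenfunctions for $\lambda_{\max}$ tends to zero.*

*(iv) $\underline\lambda_k\ge\big(\alpha_p-(c+1)/k\big)\overline\lambda_k$.*

*(v) If $\Gamma$ has no $K_t^+$ minor and $t$ is supplied, then $\underline\lambda_k\ge(1-C/k)\overline\lambda_k$, where $C$ depends only on $p$ and $t$.*

*For fixed rational $p$ and fixed $k$ and $t$, the first $k$ steps take deterministic polynomial time.*

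Parts (i)–(iii) correspond to the three parts of [12, Theorem 4.4]. For $k\ge n$ the method includes an exhaustive search, so the main content lies in the uniform estimates (iv) and (v).

*Proof of (i)–(iii) in Theorem 4.1.* Part (i) and the first inequality of (ii) hold by construction.

Lemma 3.1 gives a nonzero $g\in\Sigma_k^V$ with $\mathcal R_p(g)\ge(1-c_p/k)\lambda_{\max}$, and $N(g)\ge1$. The random function that equals $g$ with probability $1/N(g)$, and zero otherwise, is feasible in (4.1). Hence
$$\Lambda_k\ge\mathcal R_p(g)-D/k\ge(1-c/k)\lambda_{\max},$$
which proves (ii).

If $k\ge n$, then $g$ is a candidate. Moreover, the family comes from the single distribution $\nu_V$, so $\Lambda_k\le\lambda_{\max}$. Both bounds therefore converge. Every limit point of $(f^{(k)})$ maximizes $\mathcal R_p$, and compactness gives (iii). ∎

For (iv) we round the matrix $X$, adapting the folding method of [23].

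**Lemma 4.2.** *Fix $k$ and $\varepsilon>0$. Given an admissible $X$ over $\Sigma_k$ with $N(X)=1$, one can find in polynomial time a function $f\ne0$ with $\mathcal R_p(f)\ge\alpha_pQ(X)-\varepsilon D$.*

*Proof.* Below, $C$ denotes constants depending only on $p$ and $k$. Put $s=|\Sigma_k^*|$ and $\omega_i=\sum_aX_{ia,ia}\le x_i$.

*Step 1: making the masses comparable.* Vertices with $\omega_i=0$ have zero rows in $X$ and can be ignored. Group the others according to which interval of $L$ consecutive integers contains $n_i=\lfloor\log_2\omega_i\rfloor$, using a random offset.

An edge with $n_i-n_j=l\ge0$ is separated with probability at most $l/L$. It satisfies
$$\Big|\sum_{a,b}\phi_{ij}(a,b)X_{ia,jb}\Big|\le C\omega_j\le C2^{1-l}\omega_i.$$
By (3.1), replacing $X$ with its diagonal blocks on the groups loses at most $CD/L$ in expectation. So for some offset and some group $W$, the principal submatrix on $W$ has quotient $Q/N$ at least $Q(X)-CD/L$ in $\Gamma_W$.

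Choose $L$ so that this loss is at most $\varepsilon D/3$. Pass to $\Gamma_W$ and this submatrix, and rescale it so that $1\le\omega_i\le2^L$. From now on, $\sum_i\mu_i\le N(X)$ and $\sum_id_i\le DN(X)$.

*Step 2: reducing the dimension.* Let $v_{ia}$ be Gram vectors for $X$, and fix a small $\delta>0$. Let $P$ have $m$ independent rows, each with four-wise independent uniform entries $\pm m^{-1/2}$, as in [1]. Then $\langle Pv,Pv'\rangle$ has mean $\langle v,v'\rangle$ and variance at most $2\|v\|^2\|v'\|^2/m$. Round $Pv_{ia}$ to a nearby point $u_{ia}$ of a grid in $\mathbb R^m$.

Call a vertex $i$ *good* if $|\langle u_{ia},u_{ib}\rangle-X_{ia,ib}|\le\delta$ for all $a,b$. Call an edge $ij$ *good* if its ends are good and $|\langle u_{ia},u_{jb}\rangle-X_{ia,jb}|\le\delta$ for all $a,b$.

By Chebyshev's inequality, we can choose $m$ and the mesh, depending only on $s,L,\delta$, so that each vertex and each edge is good with probability at least $1-\delta$. The sample space for $P$ has polynomial size. By enumerating it, we find $P$ for which the good terms in the first line of (3.1) sum to at least $(1-\delta)Q(X)$.

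*Step 3: identifying vertices.* The *type* of a good vertex $i$ is the tuple $\tau=(u_{ia})_a$, whose entries we also write as $u_{\tau a}$. These are grid points of bounded norm, so the number of types is bounded independently of $\Gamma$.

Keep only the good vertices and edges, and identify vertices of the same type, adding their measures and potentials. Replace each resulting loop $e$ by the potential $w_e|1-\sigma_e|^p$. Call the resulting multigraph $\Gamma'$. A function on $\Gamma'$ lifts to $\Gamma$, with value zero at discarded vertices, and its Rayleigh quotient does not decrease.

Define a matrix $Y$ for $\Gamma'$ by
$$Y_{\tau a,\tau'b}=\langle u_{\tau a},u_{\tau'b}\rangle+\delta\quad(\tau\ne\tau'),\qquad Y_{\tau a,\tau b}=\mathbf 1_{a=b}\big(\|u_{\tau a}\|^2+3s\delta\big).$$
It is the sum of a Gram matrix, $\delta$ times the all-ones matrix, and a block diagonal matrix. The last has diagonal entries $(3s-1)\delta$ and off-diagonal entries in $[-2\delta,0]$, so it is diagonally dominant. Thus $Y\succeq0$.

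For a good edge $ij$ between distinct types $\tau,\tau'$, we have $X_{ia,jb}\le Y_{\tau a,\tau'b}\le X_{ia,jb}+2\delta$. Hence
$$\sum_bY_{\tau a,\tau'b}\le X_{ia,ia}+2s\delta\le\|u_{\tau a}\|^2+(2s+1)\delta\le Y_{\tau a,\tau a},$$
and $Y$ is admissible.

On good vertices and good edges, corresponding entries of $X$ and $Y$ differ by at most $4s\delta$. This includes the loops: the potential replacing a loop $e$ at $\tau$ contributes exactly $w_e\big(2x_\tau(Y)+\sum_{a,b}\phi_e(a,b)Y_{\tau a,\tau b}\big)$. It follows that
$$Q(Y)\ge Q(X)-C\delta DN(X),\qquad N(Y)\le(1+C\delta)N(X).$$
If no vertex is good, the first inequality holds with $Q(Y)=0$, and for small $\delta$ any $f$ will do. Otherwise Lemma 3.5 gives
$$\lambda_{\max}(\Gamma')\ge\alpha_pQ(X)/N(X)-C\delta D.$$
Choose $\delta$ with $C\delta\le\varepsilon/3$.

Finally, $\Gamma'$ has a bounded number of vertices, and $\lambda_{\max}(\Gamma')\le2^{p-1}D$. By Lemma 3.1, exhaustive search over $\Sigma_{k'}$, for a large constant $k'$, comes within $\varepsilon D/3$ of $\lambda_{\max}(\Gamma')$. Lift the resulting function. ∎

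*Proof of (iv) in Theorem 4.1.* By Lemma 4.2, $\underline\lambda_k\ge\alpha_p\Lambda_k-D/k$. Now use $\Lambda_k\ge(1-c/k)\overline\lambda_k$ and $D\le\overline\lambda_k$. ∎

For (v) we need two known decompositions. In a tree decomposition, an *adhesion set* is the intersection of two adjacent bags. The *torso* of a bag is its induced subgraph with each of its adhesion sets made into a clique.

**Theorem 4.3.** *The following objects exist and, for fixed parameters, can be computed in polynomial time.*

*(a) ([10], in the form of [27, Section 5]; see also [15].) For each $t$ there is $h$ such that every graph with no odd $K_t$ minor has a tree decomposition with adhesion sets of size at most $h$ and with two kinds of bags $B$. In the first kind, the torso has no $K_h$ minor. In the second kind, there is $A\subseteq B$ with $|A|\le h$ such that $B\setminus A$ induces a bipartite graph and meets each adhesion set in at most one vertex.*

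*(b) ([9]; see [27, Theorem 1].) For each $h$ there is $b$ such that, for every $r$, the vertices of a graph with no $K_h$ minor can be partitioned into $r$ sets, the deletion of any one of which leaves treewidth at most $br$.*

**Lemma 4.4.** *Suppose that $\Gamma$ has no $K_t^+$ minor. From the family computed at step $k$, one can find $f\ne0$ with $\mathcal R_p(f)\ge(1-C_t/k)\Lambda_k$. For fixed $k$ and $t$, this takes polynomial time.*

*Proof.* We may assume that $t\ge4$. By enlarging $C_t$, we may also assume that $k$ is large in terms of $t$.

Replace every negative edge $ij$ by a path $i,z,j$ of two positive edges. The resulting graph $\widetilde G$ has no odd $K_t$ minor. Indeed, $z$ has degree two and cannot be a whole branch set, so such a minor would give a $K_t^+$ minor of $\Gamma$. Extend the distributions $\nu_S$ to $\widetilde G$ by setting $f_z=-f_i$. The term of $ij$ in $Q$ becomes $w_{ij}|f_z-f_j|^p$.

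Take the decomposition of $\widetilde G$ from Theorem 4.3(a). Build a graph $G^*$ from the torsos of the bags of the first kind and, for each bag of the second kind, all pairs in $B$ that meet $A$. Every adhesion set is a clique in both pieces that it joins, and no piece has a $K_{h+2}$ minor. So the clique-sum $G^*$ has no $K_{h+2}$ minor.

Apply Theorem 4.3(b) to $G^*$ with $r=\lfloor(k-3)/b\rfloor$, and let $Z$ be one of the parts. Delete $Z$, and replace each bag $B$ of the first kind by a tree decomposition of $G^*[B\setminus Z]$ of width at most $br$. Each remaining adhesion set is a clique and so lies in one of the new bags, where we attach the neighboring part of the tree. We obtain a tree decomposition of $\widetilde G-Z$ whose bags have the form $A\cup W$. Here $|A|\le k-2$, and the possibly empty set $W$ induces a bipartite graph and meets each adhesion set in at most one vertex.

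On such a bag, define a random function $F$ as follows. Draw $F_A$ from $\nu_A$, and draw an independent uniform $U\in(0,1)$. For $u\in W$, let $F_u$ be the $U$-quantile or the $(1-U)$-quantile, according to the side of $u$, of the conditional law of $f_u$ given $f_A=F_A$.

The law on each $A\cup\{u\}$ is exactly $\nu_{A\cup\{u\}}$. Hence adjacent bags agree on their adhesion set, and their laws glue along the tree to a random function $F$ on $\widetilde G-Z$.

By the rearrangement inequality, oppositely ordered quantiles maximize $\mathbb E\varphi(F_u-F_v)$, for convex $\varphi$, among all couplings with given marginals. For an edge $uv$ inside $W$, compare with the coupling obtained from $\nu_{A\cup\{u,v\}}$. For the other edges the law is exact. Thus every edge of $\widetilde G-Z$ satisfies
$$\mathbb E\,\varphi(F_u-F_v)\ge\mathbb E_\nu\,\varphi(f_u-f_v).\tag{4.3}$$
Taking $\varphi(x)=x^2$ on an edge $iz$, and using the exact vertex marginals, gives $\mathbb E(F_i+F_z)^2\le0$. So $F_z=-F_i$ almost surely.

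Let $f$ equal $F$ on $V\setminus Z$ and zero elsewhere. Let $Q_Z(F)$ be the sum of those terms of $Q$, written on $\widetilde G$, whose vertices avoid $Z$; for a negative edge we count all of $i,z,j$. Then $Q(f)\ge Q_Z(F)$ and $\mathbb EN(f)\le1$.

Each term involves at most three vertices. By (4.3) with $\varphi(x)=|x|^p$, one of the $r$ choices of $Z$ has $\mathbb EQ_Z(F)\ge(1-3/r)\Lambda_k$. For that choice,
$$\mathbb E\big[Q_Z(F)-(1-4/r)\Lambda_kN(f)\big]>0.$$
Each bag law has polynomially many atoms, so dynamic programming on the tree finds an outcome for which the bracket is positive. For this outcome, $f\ne0$ and $\mathcal R_p(f)\ge(1-4/r)\Lambda_k$. ∎

*Proof of (v) in Theorem 4.1.* Combine Lemma 4.4 with $\Lambda_k\ge(1-c/k)\overline\lambda_k$. The running time assertion follows from the discussion of (4.1) and from Lemmas 4.2 and 4.4. ∎

The procedure is summarized below.

> **Algorithm 4.1.** *Input:* $\Gamma$, $p$, a final level $K\ge k_0$, and optionally an excluded minor $K_t^+$.
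>
> For $k=k_0,\dots,K$:
> 1. Solve (4.1) to additive accuracy $D/k$.
> 2. Form the candidates listed before (4.2), and keep the best as $f^{(k)}$.
> 3. Update the bounds by (4.2).
>
> *Output:* $f^{(K)}$, $\underline\lambda_K$, $\overline\lambda_K$.

**Remark 4.5.** If $G$ is connected and $\sigma\equiv-1$, the eigenfunction for $\lambda_{\max}$ is unique up to scaling [12, Theorem 4.1]. Part (iii) then gives convergence of $f^{(k)}$ up to sign, and part (v) applies with $t=3$.

## 5. Optimality of the algorithm

We first show that (v) cannot hold for all signed graphs.

**Theorem 5.1.** *Let $p>1$ and $p\ne2$. Then $\alpha_p<1$. If $p$ is rational, there is $\varepsilon_p>0$ such that approximating $\lambda_{\max}$ within a factor $1-\varepsilon_p$ is NP-hard, even for weighted graphs with $\sigma\equiv+1$ and $\kappa\equiv0$.*

*Proof.* We use the classification for the unweighted complete graph $K_m$ with $\sigma\equiv+1$, due to Amghibech [2] and corrected in [8, Appendix E]. For $p\ne2$, the eigenfunctions with positive eigenvalue are the functions $a\mathbf 1_A-b\mathbf 1_B$, with $A,B$ disjoint and nonempty, $a,b>0$ and $|A|a^{p-1}=|B|b^{p-1}$. The eigenvalue is
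$$m-|A|-|B|+\big(|A|^{1/(p-1)}+|B|^{1/(p-1)}\big)^{p-1}.$$
For $p<2$ this is strictly decreasing in $|A|$ and $|B|$. The maximizers of $\mathcal R_p$ are then the multiples of permutations of $(1,-1,0,\dots,0)$. For $p>2$ and $m=4$, they are the multiples of permutations of $(1,1,-1,-1)$.

Give each vertex of $K_m$ the measure $\lambda_{\max}(K_m)$, so that its largest eigenvalue becomes $1$. We form sums of these graphs on overlapping vertex sets by adding weights and measures. Every sum satisfies $Q\le N$, with equality exactly when each restriction is zero or a maximizer.

We build a gadget containing the vertices $0,1,2,3$. For $p>2$ it is $K_4$ on these vertices. For $p<2$ we add, for each pair $1\le i<j\le3$, two new vertices $y,z$, a $K_2$ on $\{j,y\}$, and a $K_3$ on $\{i,y,z\}$.

In the second case, equality forces $f_y=-f_j$ and $f_z=f_j-f_i$. It also forces $f_if_j=0$: otherwise the $K_4$ gives $f_i=-f_j=f_y$, whereas the $K_3$ gives $f_i=-f_y$.

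Thus in both cases the equality set consists of three lines, spanned by functions $h^1,h^2,h^3$. These satisfy $h^l_0=1$, $h^l_l=\mathsf t$, and $h_i^l=\mathsf f$ for the other two $i\in\{1,2,3\}$. Here $(\mathsf t,\mathsf f)=(1,-1)$ for $p>2$ and $(\mathsf t,\mathsf f)=(-1,0)$ for $p<2$.

Call a function $h$ on the gadget *regular* if $h_0\ne0$ and $\|h/h_0-h^l\|_\infty<1/2$ for some $l$. By compactness, there is $\eta>0$ such that every other function satisfies $Q(h)\le(1-\eta)N(h)$.

By the PCP theorem [3] and a clause-by-clause reduction to one-in-three satisfiability [25], there is $\gamma>0$ for which the following task is NP-hard. Given a family of triples, distinguish the case in which some set meets every triple exactly once from the case in which every set fails on at least a fraction $\gamma$ of them.

Take one gadget per triple, with $1,2,3$ identified with its elements and with the vertex $0$ common to all gadgets. Let $\Gamma$ be their sum. In the first case, $\lambda_{\max}(\Gamma)=1$.

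In the second case, take any $f\ne0$. If $f_0=0$, no gadget is regular and $\mathcal R_p(f)\le1-\eta$. Otherwise scale to $f_0=1$. The set $\{i:|f_i-\mathsf t|<1/2\}$ meets the triple of each regular gadget exactly once, so at least a fraction $\gamma$ of the gadgets are not regular. Every gadget has $N\ge1$, and every regular one has $N\le C$. Consequently
$$\mathcal R_p(f)\le1-\frac{\eta\gamma}{\gamma+C}.$$
Replacing the constants $\lambda_{\max}(K_m)$, $m\le4$, by close rational approximations preserves a gap. This proves the hardness assertion.

To prove $\alpha_p<1$, use the Kochen–Specker theorem [18]. It gives a finite family of orthogonal triples of lines in $\mathbb R^3$ such that no set of lines meets every triple exactly once. The corresponding $\Gamma$ has $\lambda_{\max}<1$.

Fix a unit vector $v_0$, and let $v_i$ be its projection onto line $i$. For a vertex $z$ of the gadget of a triple, let $v_{za}$ be the sum of the $v_i$ in that triple with $h_z^i=a$. The three $v_i$ of every triple sum to $v_0$, so this definition agrees at shared vertices. On each gadget, the Gram matrix is that of the distribution choosing $h^i$ with probability $\|v_i\|^2$. It is therefore admissible, with $Q(X)=N(X)>0$. ∎

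We now turn to (iv). A *unique game* consists of a distribution on pairs $(u,v)\in U\times W$ and permutations $\pi_{uv}$ of $\{1,\dots,L\}$. Its value is the maximum, over labelings $\ell$, of $\Pr[\ell(u)=\pi_{uv}(\ell(v))]$. The Unique Games Conjecture [16] states that for every $\eta>0$ there is $L$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$.

**Theorem 5.2.** *Assume the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$. Let $p>1$ be rational and $\beta>\alpha_p$. No polynomial-time algorithm finds, for every signed graph with $\kappa\ge0$, a function $f\neq0$ with $\mathcal R_p(f)\ge\beta\lambda_{\max}$.*

We use the invariance principle in the form of Isaksson and Mossel [14]. The influence of coordinate $r$ on a function $F$ on a product space is $\operatorname{Inf}_r F=\mathbb E\operatorname{Var}_{x_r}F$.

**Theorem 5.3** ([14]). *Fix a finite probability space $\Omega$ with full support, a Lipschitz function $\Psi:\mathbb R^m\to\mathbb R$, and $\gamma,\xi\in(0,1)$. There is $\tau>0$, independent of $L$, with the following property. Suppose that $F_1,\dots,F_m:\Omega^L\to[0,1]$ have all influences at most $\tau$, and that their parts of degree greater than $d$ have variance at most $(1-\gamma)^{2d}$ for every $d$. Expand them as multilinear polynomials in an orthonormal basis of the mean-zero functions on each factor. Replacing the basis elements by independent standard Gaussians changes $\mathbb E\Psi(F_1,\dots,F_m)$ by at most $\xi$.*

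*Proof of Theorem 5.2.* Suppose that such an algorithm exists. Choose $\Gamma_0$, with vertex set $V_0$ and rational data, and an admissible $X$ over some $\Sigma$, such that
$$\beta Q(X)>\lambda_0N(X),\qquad\lambda_0=\lambda_{\max}(\Gamma_0).$$

Add to $X$ a small multiple of the matrix of the uniform distribution on $\Sigma^{V_0}$. This makes $X$ positive definite and all inequalities in Definition 3.2 strict, so we may also make $X$ rational. Then multiply $X$ by a small positive rational number.

After placing the missing mass at zero, all $\nu_i$ and $\nu_{ij}$ become probability distributions with full support. Moreover $X-mm^{\mathsf T}\succeq0$, where $m$ is the vector of diagonal entries of $X$. So there is a Gaussian vector $\mathbf g=(g_{ia})$ with mean $m$ and second moment matrix $X$.

Fix $\Lambda<Q(X)/N(X)$ and $k$ such that $\lambda_1:=(\beta-c_p/k)\Lambda>\lambda_0$ and $\beta>c_p/k$.

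*The graph.* Given a unique game, let $\Gamma$ have the vertices $(v,i,x)\in W\times V_0\times\Sigma^L$. Their measures and potentials are $\mu_i$ and $\kappa_i$ multiplied by $\Pr(v)\,\nu_i^{\otimes L}(x)$.

For each edge $ij$ of $\Gamma_0$, distribute the weight $w_{ij}$, with sign $\sigma_{ij}$, over the following random edge.

1. Draw $u$, and then two conditionally independent neighbors $v,v'$ of $u$.
2. Draw $(x,y)\sim\nu_{ij}^{\otimes L}$.
3. Independently resample each coordinate of $x$ from $\nu_i$, and each coordinate of $y$ from $\nu_j$, with probability $\gamma$.
4. Join $(v,i,x\circ\pi_{uv})$ to $(v',j,y\circ\pi_{uv'})$.

Parallel edges have the same sign and can be merged. The constant $D$ is the same for $\Gamma$ and $\Gamma_0$.

**Claim 5.4.** *There are $\gamma,\theta>0$ such that, for all small $\eta$, a game of value at least $1-\eta$ gives $\lambda_{\max}(\Gamma_{V\setminus Z})\ge\Lambda$ whenever $\mu(Z)\le\theta$.*

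Take a best labeling and put $f(v,i,x)=x_{\ell(v)}$. Then $N(f)=N(X)$ and $Q(f)\ge(1-2\eta)(1-\gamma)^2Q(X)$. Setting $f$ to zero on $Z$ does not increase $N$, and it decreases $Q$ by at most $(2\max_{a\in\Sigma}|a|)^pD\theta$. The claim follows by taking the parameters small. We now fix $\gamma$ and $\theta$.

**Claim 5.5.** *For every $\xi>0$ and all sufficiently small $\eta$, a game of value at most $\eta$ gives $Q(f)-\lambda_0N(f)<\xi$ for every $f$ with values in $\Sigma_k$.*

For $c\in\Sigma_k$, let $F_c^{v,i}$ be the indicator of $f(v,i,\cdot)=c$, averaged over the resampling in step 3. Put
$$F_c^{u,i}(x)=\mathbb E_{v\mid u}F_c^{v,i}(x\circ\pi_{uv}).$$
Each $F^{u,i}(x)$ is a probability vector on $\Sigma_k$, and its entries satisfy the decay condition of Theorem 5.3. We have $Q(f)-\lambda_0N(f)=\mathbb E_uJ_u$, where
$$\begin{aligned}J_u={}&\sum_{ij}w_{ij}\,\mathbb E_{(x,y)\sim\nu_{ij}^{\otimes L}}\sum_{c,c'}|c-\sigma_{ij}c'|^pF_c^{u,i}(x)F_{c'}^{u,j}(y)\\&+\sum_i(\kappa_i-\lambda_0\mu_i)\,\mathbb E_{x\sim\nu_i^{\otimes L}}\sum_c|c|^pF_c^{u,i}(x).\end{aligned}$$
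The numbers $J_u$ are bounded independently of the game.

Suppose first that all influences of all $F_c^{u,i}$ are at most $\tau$. Write these functions as polynomials that are affine in each block of indicators $(\mathbf 1_{x_r=a})_{a\ne0}$. Let $\Pi$ be the nearest-point projection onto the probability simplex. Composing each vector $F^{u,i}$ with $\Pi$ does not change $J_u$, and it makes every term the expectation of a fixed Lipschitz function.

Apply Theorem 5.3 to each term. On every vertex and edge, the indicators have the same first and second moments as the corresponding entries of $\mathbf g$. So we may replace the $L$ blocks by independent copies $\mathbf g^1,\dots,\mathbf g^L$ of $\mathbf g$, simultaneously in all terms. For small $\tau$, the total error is at most $\xi/2$.

Given these Gaussians, choose values $h_i\in\Sigma_k$ independently, with laws $\Pi F^{u,i}(\mathbf g^1,\dots,\mathbf g^L)$. The new expression is $\mathbb E[Q(h)-\lambda_0N(h)]$, computed in $\Gamma_0$, and this is at most zero. Thus $J_u\le\xi/2$.

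Suppose instead that $\operatorname{Inf}_rF_c^{u,i}>\tau$ for some $r,i,c$. Give $u$ the label $r$. By convexity of influences, with probability at least $\tau/2$ over $v$, the coordinate $\pi_{uv}^{-1}(r)$ has influence at least $\tau/2$ on $F_c^{v,i}$.

The influences of each $F_c^{v,i}$ sum to at most $\max_dd(1-\gamma)^{2d}\le1/\gamma$. Hence each $v$ has at most $2|V_0||\Sigma_k|/(\gamma\tau)$ coordinates of influence at least $\tau/2$ on one of its functions. Label $v$ by a random such coordinate. Since the game has value at most $\eta$, the vertices $u$ of this second kind have total probability at most $4\eta|V_0||\Sigma_k|/(\gamma\tau^2)$. For small $\eta$ they contribute less than $\xi/2$, which proves the claim.

*Deciding the game.* Claim 5.5 is additive, so it does not exclude good functions of very small support. We therefore call the algorithm repeatedly. Start with $Z=\emptyset$, and while $\mu(Z)\le\theta$, do the following.

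1. Run the algorithm on $\Gamma_{V\setminus Z}$.
2. Apply Lemma 3.1 to its output, obtaining a nonzero function with values in $\Sigma_k$.
3. Reject if this function has Rayleigh quotient below $\lambda_1$. Otherwise add its support to $Z$.

Accept when $\mu(Z)>\theta$. There are at most $|V|$ rounds. By Claim 5.4, every game of value at least $1-\eta$ is accepted.

Conversely, suppose that the procedure accepts. It has then produced functions $f^1,\dots,f^T$ with disjoint supports such that $Q(f^s)\ge\lambda_1N(f^s)$ and
$$S:=\sum_sN(f^s)\ge\mu(Z)>\theta.$$
Keep each function independently with probability $\rho=\min\{1,(\lambda_1-\lambda_0)/(2D)\}$, and let $f$ be the sum of those kept. It has values in $\Sigma_k$. By (2.2) and $\phi_{ij}(a,b)\ge-|a|^p-|b|^p$,
$$\mathbb E[Q(f)-\lambda_0N(f)]\ge\rho(\lambda_1-\lambda_0)S-\rho^2DS\ge\tfrac12\rho(\lambda_1-\lambda_0)\theta.$$
The right side does not depend on the game. Taking it as $\xi$ in Claim 5.5 shows that every game of value at most $\eta$ is rejected. We have solved an NP-hard problem in polynomial time, a contradiction. ∎

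Theorems 4.1 and 5.2 together determine the threshold for every minor-closed class.

**Corollary 5.6.** *Let $p>1$ be rational, and let $\mathcal C$ be a minor-closed class of signed graphs, with arbitrary positive weights and measures and nonnegative potentials. Consider the supremum of the ratios $\mathcal R_p(f)/\lambda_{\max}$ that polynomial-time algorithms can guarantee on $\mathcal C$. It is $1$ if $\mathcal C$ is proper. It is $\alpha_p$ if $\mathcal C$ contains all signed graphs, assuming the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$. In both cases Algorithm 4.1 approaches it.*

## 6. Further remarks

Our running times are polynomial for each fixed level, but the constants and exponents grow very quickly with the level. When $\sigma\equiv-1$, the iteration of [12] and the algorithms of [19, 21] are far cheaper.

**Question 6.1.** Can the ratio $\alpha_p-\varepsilon$ be attained by an iteration whose steps take nearly linear time?

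We have characterized $\alpha_p$ and bounded it, but we know its exact value only at $p=2$ and in the limits $p\to1$ and $p\to\infty$.

**Question 6.2.** Is there a closed formula for $\alpha_p$? What is the order of $\alpha_p-1/2$ as $p\to\infty$?

The proof of Theorem 5.2 uses both signs, nonzero potentials, and the function returned by the algorithm. Theorem 5.1 needs none of these, but gives a weaker constant.

**Question 6.3.** Is $\alpha_p$ also the threshold for estimating the number $\lambda_{\max}$ alone? What is the threshold for $\sigma\equiv+1$ and $\kappa\equiv0$?
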